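\documentclass[a4paper,11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lin}{\mathcal L}

\title[Exponentially many jump sets in dimension one]{Exponentially many jump sets for the denoising problem of vector-valued piecewise constant images in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider total variation denoising in dimension one, with a Euclidean $L^p$ fidelity term, $1<p<\infty$, and data that are constant on $k$ intervals. Scalar data produce at most $k$ jump sets as the fidelity parameter varies. For the Euclidean total variation we construct data with two channels that produce at least $2^{(k-3)/2}$ jump sets ($k\geq5$ odd). With $k-1$ channels and intervals of unequal lengths we obtain more than half of the $2^{k-1}$ possible sets. For the channelwise total variation the bound $k$ survives if $p=2$, while for every other $p$ two channels can give exponentially many jump sets.
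\end{abstract}

\maketitle

\section{Introduction}

A standard way to remove noise from an image without smearing its edges is the model of Rudin, Osher and Fatemi \cite{ROF}: one minimizes the total variation plus $\lambda$ times a term measuring the distance from the data. The right value of $\lambda$ is seldom known beforehand, so it is natural to compute the solutions for all $\lambda$ at once. The cost of doing so depends on how many configurations of edges they go through.

For scalar signals in dimension one this number is small. Cristoferi \cite{Cri} considered data that are constant on each of $k$ intervals, with an $L^p$ fidelity term, $p>1$. His Theorem 5.3 states that two neighboring values of the solution which have merged remain equal when $\lambda$ is lowered. Hence at most $k$ jump sets appear, and he obtains all the solutions from a number of equations that he estimates by $k(k+1)/2$. For $p=2$ the same monotonicity underlies the path algorithms for the fused lasso (see \cite{FHHT,Hoe}), and it was extended in \cite{CFFI} to bounded data having one-sided approximate limits everywhere.

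Color images and multichannel recordings are vector-valued, and part of the scalar theory is known to carry over to them. For instance, with a quadratic fidelity term the variation of the solution on any subinterval is bounded by that of the data (see \cite{GiaLas,GroLas}). The discrete problem with $p=2$ is the group fused lasso of Bleakley and Vert \cite{BleVer}, who note that the scalar path algorithms do not directly apply to it. An extension of the monotonicity theorem to functions with values in $\R^m$ is raised as a possibility in \cite{CFFI}.

\medskip

In this paper we show that, for two channels, even a polynomial bound on the number of jump sets is false. Let $1<p<\infty$, let $\Omega:=(x_0,x_k)$ be divided into the \emph{cells} $(x_{i-1},x_i)$, and let
\[
f=\sum_{i=1}^k f_i\,\chi_{(x_{i-1},x_i)}\,,\qquad f_i\in\R^m\,.
\]
We study the problem
\begin{equation}\label{eq:pb}
\min_{u\in BV(\Omega;\R^m)}\ \|Du\|(\Omega)+\lambda\int_\Omega|u-f|^p\,dx\,.
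\end{equation}
Here $|\cdot|$ is the Euclidean norm. The norm $\|\cdot\|$ defining the total variation is either $|\cdot|$ (the \emph{Euclidean case}) or the $\ell^1$ norm (the \emph{channelwise case}). For $m=1$ both choices give the problem of \cite{Cri}. The solution can jump only at $x_1,\dots,x_{k-1}$, so the number $N(f)$ of different jump sets, as $\lambda$ ranges over $(0,\infty)$, is at most $2^{k-1}$. We prove the following.
\begin{itemize}
\item[(i)] In the Euclidean case, for every $p>1$ and every odd $k\geq5$, there are data with two channels and cells of equal length for which $N(f)\geq2^{(k-3)/2}$. One fixed jump appears and disappears exponentially many times (Theorem \ref{thm:two}).
\item[(ii)] In the channelwise case the answer depends on the exponent. If $p=2$, then $N(f)\leq k$. For every other $p>1$ and every even $k\geq6$, there are data with two channels, and with all cells but one of equal length, for which $N(f)\geq2^{(k-4)/2}$ (Theorem \ref{thm:channel}).
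\item[(iii)] In the Euclidean case, for every $p>1$ and $k\geq3$, there are data with $k-1$ channels and cells of suitable lengths for which $N(f)\geq2^{k-2}+1$ (Theorem \ref{thm:many}).
\end{itemize}
Thus, in the Euclidean case, the trivial bound $2^{k-1}$ is optimal up to a factor $2$ if the number of channels is free. With two channels it is still optimal up to a factor $2+o(1)$ in the exponent. All the examples are stable under small perturbations of the values $f_i$.

\medskip

Let us describe the idea of the construction. The dual of \eqref{eq:pb} describes a chain of points $z_1,\dots,z_{k-1}\in\R^m$, joined by springs and confined to a ball of radius $t=1/(p\lambda)$. The solution jumps at $x_i$ when $z_i$ presses against the boundary of the ball. We choose data for which, at $t=1$, all the points touch the boundary, and we linearize there. The ball is then replaced by one half-space for each point, and we can prescribe the normals of these half-spaces (Proposition \ref{prop:transfer}).

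In the plane, a point that presses against the boundary can only slide along it. Take two such points with a third one between them. For suitable normals, a displacement of the first point moves the last one in one direction when the middle point is free, and in the opposite direction when it is pressed. The three points therefore fold the motion in two, and $n$ folds in a row produce $2^n$ jump sets.

The difficulty is that the motion is damped at each fold, whereas the growth of the radius acts directly on every point of the chain. This direct action has to be cancelled. We achieve this with a periodic sequence of normals along which the chain can follow the growing ball while every middle point stays in contact without pressing (Lemma \ref{lem:pattern}). The left end of the chain does not fit this motion, and the mismatch drives the folds.

\medskip

Doubling a path by adding a constraint at a new scale is an idea that goes back to Klee and Minty \cite{KleMin}. It was used by Murty \cite{Mur} for linear complementarity problems, and by Mairal and Yu \cite{MaiYu} to show that the lasso path can have exponentially many pieces. In these works the matrix of the problem is part of the construction. In (i), instead, the functional is fixed and only the values of $f$ are at our disposal.

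The closest lower bound we know of for total variation in dimension one is due to Bento, Furmaniak and Ray \cite{BFR}. They consider scalar data, $p=2$ and arbitrary weights in the total variation, and prove that the path has $\Theta(k^2)$ linear pieces in the worst case. Scalar examples with non-monotone jump sets on more general graphs can be found in \cite{KSS}. We are not aware of an earlier superpolynomial lower bound for \eqref{eq:pb}.

Our results concern the worst case, and they limit the methods that follow the solution through all its jump sets. They say nothing about typical data, or about the cost of approximating the solution for one value of $\lambda$. The case $p=1$ is not treated.

\medskip

Section 2 reduces \eqref{eq:pb} to finite dimension, and Section 3 justifies the linearization. The doubling argument is given in Section 4 and applied in Section 5, which proves (i) and (ii) and ends with an explicit example. Section 6 proves (iii).

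\section{Preliminaries}

Throughout the paper $1<p<\infty$, $q:=p/(p-1)$ and $L_i:=x_i-x_{i-1}$. We denote by $\|\cdot\|_*$ the norm dual to $\|\cdot\|$, that is, the Euclidean or the $\ell^\infty$ norm.

\begin{definition}
For $u:\Omega\to\R^m$, let $pV(u)$ be the supremum of $\sum_j\|u(y_{j+1})-u(y_j)\|$ over all finite increasing sequences in $\Omega$. The \emph{total variation} $\|Du\|(\Omega)$ is the infimum of $pV(v)$ over the functions $v$ that agree with $u$ almost everywhere.
\end{definition}

This is the usual vectorial total variation in the Euclidean case, and the sum of the total variations of the components in the channelwise case (see \cite[Section 3.2]{AFP}). The averaging argument of \cite[Section 3]{Cri} applies to both.

\begin{lemma}
Problem \eqref{eq:pb} has a unique solution. It is constant on each cell, and its values form the unique minimizer $u^\lambda=(u_1^\lambda,\dots,u_k^\lambda)$ of
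\[
G(u):=\sum_{i=1}^{k-1}\|u_{i+1}-u_i\|+\lambda\sum_{i=1}^kL_i|u_i-f_i|^p\,.
\]
\end{lemma}

\begin{proof}
Let $pV(u)<\infty$, and let $\bar u_i:=\int_0^1u(x_{i-1}+hL_i)\,dh$ be the averages of $u$ on the cells. Then
\[
\sum_{i=1}^{k-1}\|\bar u_{i+1}-\bar u_i\|\leq\int_0^1\sum_{i=1}^{k-1}\|u(x_i+hL_{i+1})-u(x_{i-1}+hL_i)\|\,dh\leq pV(u)\,.
\]
By Jensen's inequality, averaging strictly lowers the fidelity term unless $u$ is almost everywhere constant on each cell. Finally, $G$ is coercive and strictly convex.
\end{proof}

\begin{definition}
The \emph{jump set} at the parameter $\lambda$ is
\[
J(\lambda):=\{\,i\in\{1,\dots,k-1\}\,:\,u^\lambda_i\neq u^\lambda_{i+1}\,\}\,,
\]
and $N(f)$ is the cardinality of $\{J(\lambda):\lambda>0\}$.
\end{definition}

Let $\psi(y):=|y|^{q-2}y$, with $\psi(0):=0$, be the inverse of the map $x\mapsto|x|^{p-2}x$. It is smooth away from the origin. For $y\neq0$, the matrices
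\begin{equation}\label{eq:Dpsi}
\begin{aligned}
D\psi(y)&=|y|^{q-2}\Bigl(\Id+(q-2)\frac{y\otimes y}{|y|^2}\Bigr)\,,\\
D\psi(y)^{-1}&=|y|^{2-q}\Bigl(\Id+(p-2)\frac{y\otimes y}{|y|^2}\Bigr)
\end{aligned}
\end{equation}
are symmetric, positive definite and even in $y$. We set $\psi_i:=L_i^{1-q}\psi$.

\begin{lemma}\label{lem:opt}
Let $t:=1/(p\lambda)$. Let $z_0,\dots,z_k\in\R^m$ with $z_0=z_k=0$, and define $u_i:=f_i+\psi_i(z_i-z_{i-1})$. If
\[
\|z_i\|_*\leq t\,,\qquad z_i\cdot(u_{i+1}-u_i)=t\,\|u_{i+1}-u_i\|
\]
for $i=1,\dots,k-1$, then $u=u^\lambda$.
\end{lemma}

\begin{proof}
The assumptions say that $z_i/t$ is a subgradient of $\|\cdot\|$ at $u_{i+1}-u_i$. Hence $tG$ has a subgradient at $u$ whose $i$-th component is
\[
z_{i-1}-z_i+L_i|u_i-f_i|^{p-2}(u_i-f_i)\,.
\]
This vanishes by the definition of $u_i$.
\end{proof}

\begin{remark}\label{rem:basic}
We record two consequences.
\begin{enumerate}
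\item $J(\lambda)=\emptyset$ for small $\lambda$. Indeed, let $\bar u$ minimize $x\mapsto\sum_iL_i|x-f_i|^p$. For large $t$ the lemma applies to $z_i:=\sum_{j\leq i}L_j|\bar u-f_j|^{p-2}(\bar u-f_j)$.
\item Appending zero channels to $f$ appends zero channels to $u^\lambda$. So a lower bound for $m$ channels holds for any larger number of channels.
\end{enumerate}
\end{remark}

\section{The local structure of the solutions}

In this section we linearize the conditions of Lemma \ref{lem:opt} at a configuration in which $t=1$ and all the constraints $\|z_i\|_*\leq t$ are equalities.

\begin{definition}
A \emph{frame} consists of:
\begin{itemize}
\item lengths $L_1,\dots,L_k>0$;
\item Euclidean unit vectors $\nu_1,\dots,\nu_{k-1}\in\R^m$, consecutive ones being distinct, to which we add $\nu_0:=\nu_k:=0$;
\item a partition of $\{1,\dots,k-1\}$ into a set $P$ of \emph{permanent} indices and a set $S$ of \emph{switches};
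\item numbers $\beta_1,\dots,\beta_{k-1}\geq0$, with $\beta_i=0$ for $i\in S$.
\end{itemize}
In the channelwise case we also require $\nu_i\in\{\pm e_1,\dots,\pm e_m\}$ and $\beta_i=0$ for all $i=1,\dots,k-1$.
\end{definition}

With a frame we associate the symmetric positive definite matrices
\[
A_i:=D\psi_i(\nu_i-\nu_{i-1})\,,\qquad B_i:=A_i^{-1}\,,\qquad i=1,\dots,k\,,
\]
and the operator
\[
(\Lin\zeta)_i:=A_{i+1}(\zeta_{i+1}-\zeta_i)-A_i(\zeta_i-\zeta_{i-1})-\beta_i\zeta_i\,,\qquad i=1,\dots,k-1\,.
\]
It acts on sequences in $\R^m$ with $\zeta_0=\zeta_k=0$. Summation by parts gives
\begin{equation}\label{eq:neg}
\sum_{i=1}^{k-1}\zeta_i\cdot(\Lin\zeta)_i=-\sum_{i=1}^k(\zeta_i-\zeta_{i-1})\cdot A_i(\zeta_i-\zeta_{i-1})-\sum_{i=1}^{k-1}\beta_i|\zeta_i|^2\,,
\end{equation}
which is negative unless $\zeta=0$.

\begin{definition}\label{def:att}
Let $g=(g_1,\dots,g_{k-1})\in(\R^m)^{k-1}$. A set $I\subset S$ is \emph{attained for $g$} if there are $s\in\R$, vectors $\zeta_i$ with $\zeta_0=\zeta_k=0$, and numbers $\mu_i$ such that, for $i=1,\dots,k-1$,
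\begin{equation}\label{eq:lin}
(\Lin\zeta)_i+g_i=\mu_i\nu_i\,,\qquad
\begin{cases}
\nu_i\cdot\zeta_i=s&\text{if }i\in P\,,\\
\nu_i\cdot\zeta_i=s\,,\ \mu_i>0&\text{if }i\in I\,,\\
\nu_i\cdot\zeta_i<s\,,\ \mu_i=0&\text{if }i\in S\setminus I\,.
\end{cases}
\end{equation}
\end{definition}

Here $g_i$ stands for the variation of the jump $f_{i+1}-f_i$, and $s$ for the variation of $t$.

\begin{proposition}\label{prop:transfer}
Fix a frame, and suppose that all the subsets of $S$ are attained for one and the same $g$. Then there is a nonempty open set of data $(f_1,\dots,f_k)$ with the following property: for every $I\subset S$, we have $J(\lambda)=P\cup I$ for all $\lambda$ in some nonempty open interval.
\end{proposition}

\begin{proof}
\emph{Step 1. The data.} Fix one solution of \eqref{eq:lin} for each $I\subset S$. For $i\in P$, adding a multiple of $\nu_i$ to $g_i$ only shifts $\mu_i$. We may therefore assume that, in all these solutions, $\mu_i>0$ whenever $i\in P$ and $\beta_i=0$. Define $f^\e$ by $f^\e_1:=0$ and
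\begin{equation}\label{eq:data}
f^\e_{i+1}-f^\e_i:=\beta_i\nu_i-\psi_{i+1}(\nu_{i+1}-\nu_i)+\psi_i(\nu_i-\nu_{i-1})+\e g_i\,.
\end{equation}

\emph{Step 2. A branch of solutions for each set.} Fix $I\subset S$ and put $J:=P\cup I$. In the Euclidean case, consider the system
\begin{equation}\label{eq:nonlin}
\begin{aligned}
f_{i+1}-f_i+\psi_{i+1}(z_{i+1}-z_i)-\psi_i(z_i-z_{i-1})&=\alpha_iz_i&&(1\leq i\leq k-1)\,,\\
\|z_i\|_*&=t&&(i\in J)\,.
\end{aligned}
\end{equation}
The unknowns are $z_1,\dots,z_{k-1}$ and $(\alpha_i)_{i\in J}$, while $z_0=z_k=0$ and $\alpha_i=0$ for $i\notin J$. In the channelwise case, replace $\alpha_iz_i$ by $\alpha_i\nu_i$. In both cases $\|\cdot\|_*$ is smooth near $\nu_i$, with value $1$ and gradient $\nu_i$ at that point.

For $(f,t)=(f^0,1)$ the system is solved by $(z,\alpha)=(\nu,\beta)$, and it is smooth near this solution. An element $(\zeta,\mu)$ of the kernel of its differential with respect to the unknowns satisfies $(\Lin\zeta)_i=\mu_i\nu_i$, with $\nu_i\cdot\zeta_i=0$ on $J$ and $\mu_i=0$ off $J$. By \eqref{eq:neg} we get $\zeta=0$, and then $\mu=0$. The implicit function theorem thus gives a solution $(z,\alpha)$ depending smoothly on $(f,t)$ near $(f^0,1)$.

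\emph{Step 3. The inequalities.} Let $(s,\zeta,\mu)$ be the solution of \eqref{eq:lin} fixed for $I$, and take $(f,t)=(f^\e,1+\e s)$. Differentiating \eqref{eq:nonlin} at $\e=0$ yields the equalities in \eqref{eq:lin}, which have only one solution by Step 2. Therefore
\[
z_i=\nu_i+\e\zeta_i+o(\e)\,,\qquad\alpha_i=\beta_i+\e\mu_i+o(\e)\,.
\]
For small $\e>0$ it follows that $\alpha_i>0$ for $i\in J$, and that
\[
\|z_i\|_*=1+\e\,\nu_i\cdot\zeta_i+o(\e)<t\qquad\text{for }i\notin J\,.
\]
With $u$ as in Lemma \ref{lem:opt}, the left-hand side of the first equation in \eqref{eq:nonlin} is $u_{i+1}-u_i$. The hypotheses of that lemma hold; in the channelwise case we use that $\|z_i\|_*=\nu_i\cdot z_i$ near $\nu_i$. Hence $J(\lambda)=J$ for $\lambda=1/(pt)$.

There are finitely many sets $I$, so one value of $\e$ works for all of them. The inequalities are strict, and so they persist under small changes of $f$ and $t$.
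\end{proof}

\section{A method for doubling the number of jump sets}

We now give two conditions on a planar frame under which all the sets of switches are attained. The first one says that each switch is a fold. The second one says that the growth of the radius is felt only at the left end of the chain.

\begin{proposition}\label{prop:double}
Consider a frame with $m=2$ and $S=\{2,4,\dots,2n\}$, where $n\geq1$ and $k\geq2n+2$. Assume the following.
\begin{itemize}
\item[(F)] For every $i\in S$,
\[
(\nu_{i-1}\cdot B_i\nu_i)\,(\nu_i\cdot B_{i+1}\nu_{i+1})\,\bigl(\nu_{i-1}\cdot(B_i+B_{i+1})\nu_{i+1}\bigr)<0\,.
\]
\item[(D)] There are vectors $v_0,\dots,v_k$, with $v_0=v_k=0$ and $\nu_i\cdot v_i=1$ for $1\leq i\leq k-1$, such that
\[
(\Lin v)_i=0\ \text{ for }i\in S\,,\quad(\Lin v)_i\in\R\nu_i\ \text{ for }i\in P\setminus\{1\}\,,\quad(\Lin v)_1\notin\R\nu_1\,.
\]
\end{itemize}
Then there is a $g$ for which every subset of $S$ is attained.
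\end{proposition}

\begin{proof}
Let $j\in\{1,3,\dots,2n+1\}$ and $I\subset\{i\in S:i>j\}$. We call $(\xi_j,\dots,\xi_k)$ a \emph{$j$-tail of type $I$} if $\xi_k=0$, $\nu_j\cdot\xi_j=0$, and $\xi$ satisfies \eqref{eq:lin} with $s=0$ at all the indices $j<i<k$. This notion involves only the $g_i$ with $i>j$.

We claim that these $g_i$ can be chosen so that there is a $j$-tail of every type. For $j=2n+1$ it suffices to take $g_i=0$ and $\xi=0$. Now let $i\in S$, assume the claim for $j=i+1$, and fix one $(i+1)$-tail of each type. In Steps 1 and 2 we prove the claim for $j=i-1$.

\medskip

\emph{Step 1. A line of extensions.} Write $B:=B_i$ and $B':=B_{i+1}$, and let $X,Y,Z$ be the three factors in (F), in that order. Put $g_i:=0$; the vector $g_{i+1}$ will be chosen below. Given an $(i+1)$-tail $\xi$ and $h\in\R$, define
\begin{align*}
w&:=A_{i+2}(\xi_{i+2}-\xi_{i+1})-\beta_{i+1}\xi_{i+1}+g_{i+1}+h\nu_{i+1}\,,\\
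\mu&:=X^{-1}\bigl(\nu_{i-1}\cdot(B+B')w-\nu_{i-1}\cdot\xi_{i+1}\bigr)\,,\\
\xi_i&:=\xi_{i+1}-B'w\,,\qquad\xi_{i-1}:=\xi_i-B(w-\mu\nu_i)\,.
\end{align*}
By construction,
\[
(\Lin\xi)_{i+1}+g_{i+1}=-h\nu_{i+1}\,,\qquad(\Lin\xi)_i+g_i=\mu\nu_i\,,\qquad\nu_{i-1}\cdot\xi_{i-1}=0\,.
\]
Let
\[
\sigma:=-\nu_i\cdot\xi_i=\nu_i\cdot B'w-\nu_i\cdot\xi_{i+1}\,.
\]
If the given tail has type $I$, the extended sequence is an $(i-1)$-tail of type $I$ when $\mu=0<\sigma$, and of type $I\cup\{i\}$ when $\sigma=0<\mu$.

\medskip

\emph{Step 2. Both extensions exist.} The quantities $\sigma$ and $\mu$ are affine in $h$, with nonzero slopes $Y$ and $Z/X$. By (F), the number $\gamma:=-Z/(XY)$ is positive. The sum $\mu+\gamma\sigma$ does not depend on $h$, and it equals $\omega\cdot g_{i+1}$ plus a term depending only on the tail, where
\[
\omega:=X^{-1}\Bigl((B+B')\nu_{i-1}-\frac ZY\,B'\nu_i\Bigr)\,.
\]
We have $\omega\neq0$. Otherwise $(Z/Y)\nu_i=\nu_{i-1}+A_{i+1}B\nu_{i-1}$, and the scalar product with $B\nu_{i-1}$ would give
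\[
\frac{ZX}{Y}=\nu_{i-1}\cdot B\nu_{i-1}+B\nu_{i-1}\cdot A_{i+1}B\nu_{i-1}>0\,,
\]
contrary to (F).

Take $g_{i+1}$ to be a large positive multiple of $\omega$, so that $\mu+\gamma\sigma>0$ for each of the finitely many tails we fixed. For each tail, the value of $h$ at which $\mu=0$ has $\sigma>0$, and the value at which $\sigma=0$ has $\mu>0$. This proves the claim.

\medskip

\emph{Step 3. The choice of $s$.} Put $g_1:=0$. Let $I\subset S$, let $\xi$ be a $1$-tail of type $I$, and set $\xi_0:=0$ and $\zeta:=\xi+sv$. By (D), for every $s\in\R$ the sequence $\zeta$ satisfies \eqref{eq:lin} at all the indices $i\geq2$, and $\nu_1\cdot\zeta_1=s$. The only remaining condition is
\[
(\Lin\xi)_1+s(\Lin v)_1\in\R\nu_1\,.
\]
Since $m=2$ and $(\Lin v)_1\notin\R\nu_1$, it holds for exactly one $s$.
\end{proof}

\section{Explicit constructions with two channels}

Here we exhibit frames satisfying (F) and (D). Fix $b\in[0,\frac12]$, let $a:=\sqrt{1-b^2}$, and set
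\[
\nu^\pm:=(\pm a,b)\,,\qquad\tau^\pm:=(\mp b,a)\,.
\]
Each pair $(\nu^\pm,\tau^\pm)$ is an orthonormal basis of $\R^2$. In this section the vectors $\nu_1,\dots,\nu_{k-1}$ are always the first terms of the periodic sequence
\begin{equation}\label{eq:periodic}
\nu^+,\ e_2,\ \nu^-,\ e_2,\ \nu^+,\ e_2,\ \nu^-,\ e_2,\ \dots
\end{equation}
The matrices of an interior cell of length one are then $A^\pm:=D\psi(\nu^\pm-e_2)$ and $B^\pm:=(A^\pm)^{-1}$. We also put
\[
\rho:=|\nu^\pm-e_2|^{2-q}\,,\qquad\kappa:=\frac{2(1-b)}{pa}\,,\qquad c:=\frac\kappa\rho\,,\qquad V^\pm:=\nu^\pm+\kappa\tau^\pm\,.
\]
The reflection in the vertical axis exchanges the objects labelled $+$ with those labelled $-$.

\begin{lemma}\label{lem:pattern}
The following identities hold:
\begin{itemize}
\item[(i)] $\nu^\pm\cdot B^\pm e_2=\rho\bigl(1-\frac p2(1-b)\bigr)$;
\item[(ii)] $\nu^+\cdot B^\pm\nu^-=\rho\bigl(b-\frac p2(1-b)(1+2b)\bigr)$, and this number is negative;
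\item[(iii)] $A^\pm(V^\pm-e_2)=\pm c\,e_1$.
\end{itemize}
\end{lemma}

\begin{proof}
By reflection it is enough to consider $A^+$ and $B^+$. Let $d:=\nu^+-e_2$, so that $|d|^2=2(1-b)$. By \eqref{eq:Dpsi},
\[
x\cdot B^+y=\rho\Bigl(x\cdot y+(p-2)\frac{(d\cdot x)(d\cdot y)}{2(1-b)}\Bigr)\,.
\]
Moreover $\nu^+\cdot\nu^-=2b^2-1$ and
\[
d\cdot\nu^+=-d\cdot e_2=1-b\,,\quad d\cdot\nu^-=-(1-b)(1+2b)\,,\quad d\cdot e_1=-d\cdot\tau^+=a\,.
\]
This gives the formulas in (i) and (ii). The sign in (ii) follows from $(1-b)(1+2b)\geq1$ and $b\leq\frac12<\frac p2$. In the same way,
\[
\nu^+\cdot B^+e_1=\rho\,\frac{pa}2\,,\qquad\tau^+\cdot B^+e_1=\rho\Bigl(1-\frac p2(1+b)\Bigr)\,.
\]
Hence $cB^+e_1=(1-b)\nu^++(\kappa-a)\tau^+$. Since $e_2=b\nu^++a\tau^+$, this vector is $V^+-e_2$, which proves (iii).
\end{proof}

The lemma takes care of the whole chain except its right end.

\begin{corollary}\label{cor:bulk}
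Suppose that $p(1-b)\neq2$. Consider a frame with the vectors \eqref{eq:periodic} and $S=\{2,4,\dots,2n\}$, where $n\geq1$ and $k\geq2n+2$. Assume that $L_i=1$ for $i\leq2n+1$, and that $\beta_i=2b/\rho$ for odd $i<2n$. Let $v_0:=0$ and, for $1\leq i\leq2n+1$,
\[
v_i:=e_2\ \text{ if }\nu_i=e_2\,,\qquad v_i:=V^\pm\ \text{ if }\nu_i=\nu^\pm\,.
\]
Then \textup{(F)} holds, $\nu_i\cdot v_i=1$ for $1\leq i\leq2n+1$, and the conditions on $(\Lin v)_i$ in \textup{(D)} hold for $i\leq2n$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:pattern}(i), the first two factors in (F) are equal and nonzero. By (ii), the third one is negative.

For (D) we use (iii). At a switch, $(\Lin v)_i=ce_1-ce_1=0$. At an odd index $1<i<2n$ with $\nu_i=\nu^\pm$, we have $(\Lin v)_i=\mp2ce_1-\beta_iV^\pm$, and so
\[
\tau^\pm\cdot(\Lin v)_i=2cb-\beta_i\kappa=0\,.
\]
Finally, $A_1=D\psi(\nu^+)$ fixes $\tau^+$. Therefore
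\[
\tau^+\cdot(\Lin v)_1=cb-\kappa-\beta_1\kappa=-cb-\kappa\neq0\,.\qedhere
\]
\end{proof}

We can now prove the main result of the paper.

\begin{theorem}\label{thm:two}
Consider the Euclidean case, with $1<p<\infty$ and $m=2$. Let $n\geq1$, $k=2n+3$ and $L_1=\dots=L_k=1$. Then, for all $f$ in a nonempty open set of data,
\[
N(f)\geq2^n\,.
\]
Moreover, there is an index that enters or leaves $J(\lambda)$ at least $(2^n-1)/n$ times as $\lambda$ increases.
\end{theorem}

\begin{proof}
\emph{Step 1. The right end.} Choose $b\in(0,\frac12]$ with $p(1-b)\neq2$. Take $\nu$, $S$, the numbers $\beta_i$ with $i\leq2n$ and the vectors $v_i$ with $i\leq2n+1$ as in Corollary \ref{cor:bulk}. It remains to satisfy (D) at the permanent indices $2n+1$ and $2n+2$. We treat the case $\nu_{2n+1}=\nu^+$, the other one being its mirror image.

Recall that $\nu_{2n+2}=e_2$, and put $v_{2n+2}:=e_2+\delta e_1$ with $\delta>0$. Since $A_k=D\psi(e_2)$ fixes $e_1$, we find
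\begin{align*}
\tau^+\cdot(\Lin v)_{2n+1}&=2cb+\delta\,\tau^+\cdot A^+e_1-\beta_{2n+1}\kappa\,,\\
e_1\cdot(\Lin v)_{2n+2}&=c-\delta\,(1+e_1\cdot A^+e_1)-\beta_{2n+2}\delta\,.
\end{align*}
Define $\beta_{2n+1}$ and $\beta_{2n+2}$ so that both expressions vanish. As $b,c,\kappa>0$, these two numbers are positive for small $\delta$. We have obtained a frame satisfying (F) and (D).

\emph{Step 2. Conclusion.} By Propositions \ref{prop:double} and \ref{prop:transfer}, for an open set of data all the $2^n$ sets $P\cup I$, $I\subset S$, are jump sets. Pick one value of $\lambda$ for each of them, and list these values in increasing order. Any two consecutive jump sets in the list differ at one of the $n$ switches at least. So some switch changes its state at least $(2^n-1)/n$ times.
\end{proof}

For $b=0$ the vectors \eqref{eq:periodic} are coordinate vectors and $2b/\rho=0$, so the same pattern is admissible in the channelwise case. The condition $p(1-b)\neq2$ then reads $p\neq2$, and this exception cannot be removed.

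\begin{theorem}\label{thm:channel}
Consider the channelwise case.
\begin{itemize}
\item[(i)] If $p=2$, then $N(f)\leq k$ for all $m$, all lengths and all data.
\item[(ii)] Let $1<p<\infty$, $p\neq2$, and $m=2$. There is $L>0$, depending only on $p$, with the following property. If $n\geq1$, $k=2n+4$, $L_{2n+2}=L$ and all the other cells have length one, then $N(f)\geq2^n$ for all $f$ in a nonempty open set of data.
\end{itemize}
\end{theorem}

\begin{proof}
For $p=2$ the function $G$ is a sum of $m$ independent scalar functionals. For scalar piecewise constant data and quadratic fidelity, the jump set is nondecreasing in $\lambda$ (see \cite[Theorem 5.3]{Cri} or \cite[Theorem 1.2]{CFFI}). Since $J(\lambda)$ is the union of the jump sets of the channels, it is nondecreasing too. A chain of subsets of $\{1,\dots,k-1\}$ has at most $k$ members, and (i) follows.

To prove (ii), apply Corollary \ref{cor:bulk} with $b=0$ and with all the $\beta_i$ equal to zero. We have to satisfy (D) at the three permanent indices $2n+1$, $2n+2$, $2n+3$. Up to a reflection, their vectors $\nu_i$ are $e_1$, $e_2$, $-e_1$. Here $\nu^-=-e_1$ and $V^-=(-1,\kappa)$. Put
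\[
v_{2n+2}:=e_2\,,\qquad v_{2n+3}:=(1-h)\nu^-+hV^-\,,
\]
with $h\in(0,1)$, so that $\nu_i\cdot v_i=1$ at both indices. The vector $\nu^--e_2=(-1,-1)$ is an eigenvector of $A^-$, with an eigenvalue $c'>0$. Together with Lemma \ref{lem:pattern}(iii), this gives
\[
A^-(v_{2n+3}-e_2)=-(1-h)c'\,(1,1)-hc\,e_1\,.
\]
Moreover $A_{2n+2}=L^{1-q}A^+$, and $A_k=D\psi(e_1)$ fixes $e_2$. Hence
\begin{align*}
(\Lin v)_{2n+1}&=-(1+L^{1-q})\,c\,e_1\,,\\
e_1\cdot(\Lin v)_{2n+2}&=L^{1-q}c-(1-h)c'-hc\,,\\
e_2\cdot(\Lin v)_{2n+3}&=(1-h)c'-h\kappa\,.
\end{align*}
The first vector lies in $\R\nu_{2n+1}$. The third expression vanishes for $h:=c'/(c'+\kappa)$. The second one then vanishes for exactly one $L>0$, which depends only on $p$. Thus (D) holds, and we conclude by Propositions \ref{prop:double} and \ref{prop:transfer}.
\end{proof}

\medskip

\textbf{Example.} We write down the data of Theorem \ref{thm:two} for $p=2$. Take $b=\frac12$ and $\delta=c/3$. Then all the matrices $A_i$ equal the identity, $\beta_{2n+1}=\frac56$, and $\beta_i=1$ at the other permanent indices. For odd $i$, write $\tau_i:=\tau^\pm$ when $\nu_i=\nu^\pm$. We claim that one can take
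\[
g_{2j+1}:=100^{\,n-j}\,\tau_{2j+1}\,,\qquad j=1,\dots,n\,,
\]
and $g_i:=0$ otherwise.

In the notation of the proof of Proposition \ref{prop:double}, let $y:=\tau_{i+1}\cdot\xi_{i+1}$, $W:=\tau_{i+1}\cdot w$ and $C:=|g_{i+1}|$. Then $\gamma=4$ and $\mu+4\sigma=\sqrt3\,(4W-3y)$. At the next stage $C$ becomes $100\,C$, and the pair $(y,W)$ becomes
\[
\bigl(2y-4W,\ 6W-\tfrac{11}4y+100\,C\bigr)\quad\text{or}\quad\bigl(8W-7y,\ 13y-15W+100\,C\bigr)\,,
\]
according to whether $\mu=0$ or $\sigma=0$. We start from $(y,W,C)=(0,1,1)$, and both maps preserve the bounds $|y|\leq C/5$ and $|W-C|\leq C/4$. So $4W-3y>0$ at every stage, which proves the claim.

Since $\beta_i>0$ on $P$, formula \eqref{eq:data} applies with this $g$. It reads
\begin{align*}
f_2-f_1&=3\nu_1-e_2\,,\\
f_{2j+1}-f_{2j}&=e_2\,,\\
f_{2j+2}-f_{2j+1}&=(2+\beta_{2j+1})\,\nu_{2j+1}-2e_2+\e\,100^{\,n-j}\,\tau_{2j+1}\,,\\
f_{2n+3}-f_{2n+2}&=3e_2-\nu_{2n+1}\,,
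\end{align*}
for $j=1,\dots,n$. For every sufficiently small $\e>0$, depending on $n$, these data have at least $2^n$ different jump sets for $\lambda$ close to $\frac12$.

\section{The behavior of the solution for many channels}

In the previous section about half of the jumps were permanent. With more channels and unequal lengths, one permanent jump is enough. We obtain this by making the linearized problem close to a variant of the triangular complementarity problem of Murty \cite{Mur}.

\begin{theorem}\label{thm:many}
Consider the Euclidean case, with $1<p<\infty$, $k\geq3$ and $m=k-1$. There are lengths $L_1,\dots,L_k$ and a nonempty open set of data for which every subset of $\{1,\dots,k-1\}$ containing $1$ is a jump set. For these data,
\[
N(f)\geq2^{k-2}+1\,.
\]
\end{theorem}

\begin{proof}
We construct a frame with $P=\{1\}$, $S=\{2,\dots,m\}$ and $\beta=0$. Let $\theta:=1-2/p\in(-1,1)$.

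\medskip

\emph{Step 1. The vectors $\nu_i$.} Let $\delta>0$ and $\eta\geq0$, and put $d_j:=1+\delta^{2j}$ for $2\leq j\leq m$. Define affine functions $\ell_j:\R\to\R$ by
\[
\ell_1(x):=1-x\,,\qquad\ell_j(0):=\theta^{j-1}\,,\quad\ell_j(d_j):=1+\eta\quad(2\leq j\leq m)\,.
\]
Let $K$ be the symmetric $m\times m$ matrix with $K_{jj}:=1$ and $K_{ij}:=\ell_j(d_i)$ for $i>j$. We claim that $K$ is positive definite for suitable $\delta,\eta>0$.

Take first $\eta=0$. Then
\[
K_{i1}=-\delta^{2i}\quad(i\geq2)\,,\qquad1-K_{ij}=(1-\theta^{j-1})\,\frac{d_j-d_i}{d_j}\quad(2\leq j\leq i)\,.
\]
Consider the basis of $\R^m$ given by $E_1:=e_1$, $E_m:=e_m$, and $E_j:=\delta^{-j}(e_j-e_m)$ for $1<j<m$. For $1<j\leq i<m$ we have
\[
E_i\cdot KE_j=\frac{d_i-d_m}{\delta^{i+j}}\Bigl(\frac{1-\theta^{j-1}}{d_j}+\frac{1-\theta^{i-1}}{d_i}\Bigr)\,.
\]
As $\delta\to0$, this tends to $0$ if $j<i$, and to $2(1-\theta^{j-1})>0$ if $j=i$. For $1<j<m$, the products $E_1\cdot KE_j$ and $E_m\cdot KE_j$ are $O(\delta^j)$. Finally, $E_1\cdot KE_m=-\delta^{2m}$ and $E_1\cdot KE_1=E_m\cdot KE_m=1$. So the matrix $(E_i\cdot KE_j)$ converges to a positive diagonal matrix, and $K$ is positive definite for small $\delta$. Once $\delta$ is fixed, it remains so for small $\eta>0$.

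Fix such $\delta$ and $\eta$, and let $\nu_1,\dots,\nu_m\in\R^m$ have Gram matrix $K$. They are linearly independent unit vectors.

\medskip

\emph{Step 2. The lengths.} Let $C_i:=B_1+\dots+B_i$. The inverse $\Gamma$ of $-\Lin$ has the blocks
\[
\Gamma_{ij}=C_{\min\{i,j\}}-C_iC_k^{-1}C_j\,.
\]
Indeed, for $x\in\R^m$ the sequence $\zeta_i:=\Gamma_{ij}x$ vanishes at $i=0$ and $i=k$, and $A_i(\zeta_i-\zeta_{i-1})$ equals $x-C_k^{-1}C_jx$ for $i\leq j$ and $-C_k^{-1}C_jx$ for $i>j$.

Solving the equation in \eqref{eq:lin} for $\zeta$, we see that $\sigma_i:=s-\nu_i\cdot\zeta_i$ is given by
\begin{equation}\label{eq:lcp}
\sigma_i=s+r_i+\sum_{j=1}^mM_{ij}\mu_j\,,
\end{equation}
where $M_{ij}:=\nu_i\cdot\Gamma_{ij}\nu_j$ and $r_i:=-\nu_i\cdot(\Gamma g)_i$. As $\Gamma$ is invertible, every $r\in\R^m$ comes from some $g$. A set $I\subset S$ is attained exactly when there are $s$ and $\mu$ with
\begin{equation}\label{eq:signs}
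\sigma_1=0\,,\qquad\sigma_i=0<\mu_i\ \text{ for }i\in I\,,\qquad\mu_i=0<\sigma_i\ \text{ for }i\in S\setminus I\,.
\end{equation}
This property is unchanged if the columns of $M$ are multiplied by positive numbers.

Choose $L_i:=\Lambda^{(p-1)i}$ with $\Lambda$ large. Then $B_i=\Lambda^i\widetilde B_i$, where $\widetilde B_i:=D\psi(\nu_i-\nu_{i-1})^{-1}$. For $i,j\leq m$, as $\Lambda\to\infty$ the matrix $\Lambda^{-j}\Gamma_{ij}$ tends to $\widetilde B_j$ if $i\geq j$, and to $0$ if $i<j$. By \eqref{eq:Dpsi}, $\widetilde B_1\nu_1$ is a positive multiple of $\nu_1$. For $j\geq2$, the vector $\widetilde B_j\nu_j$ is a positive multiple of
\[
\nu_j+\frac{p-2}2(\nu_j-\nu_{j-1})=\frac p2\,(\nu_j-\theta\nu_{j-1})\,.
\]
Thus, after rescaling its columns, $M$ converges to the lower triangular matrix $T$ with
\[
T_{ij}:=\nu_i\cdot(\nu_j-\theta\nu_{j-1})\qquad(i\geq j)\,.
\]
Its diagonal is positive because $|\theta|<1$. For $j\geq2$ the affine function $\ell_j-\theta\ell_{j-1}$ vanishes at $0$, so it has the form $x\mapsto\gamma_jx$. Therefore $T_{11}=1$ and, for $i\geq2$,
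\[
T_{i1}=1-d_i\,,\qquad T_{ij}=\gamma_jd_i\quad(2\leq j<i)\,,\qquad T_{ii}=\gamma_id_i-\eta\,.
\]

\medskip

\emph{Step 3. The limit problem.} Consider \eqref{eq:lcp} with $T$ in place of $M$. Take $r_1:=0$ and $r_i:=-d_ic_i$ for $i\geq2$, with numbers $c_i$ to be chosen. The condition $\sigma_1=0$ means $\mu_1=-s$. For $i\geq2$ we then get
\[
\sigma_i=d_i(y_i-c_i)+T_{ii}\mu_i\,,\qquad\text{where }\ y_i:=s+\sum_{2\leq j<i}\gamma_j\mu_j\,.
\]
Starting from $y_2=s$, we solve \eqref{eq:signs} one index at a time.
\begin{itemize}
\item If $y_i>c_i$, we take $\mu_i=0$. Then $\sigma_i>0$ and $y_{i+1}=y_i$.
\item If $y_i<c_i$, we take $\mu_i=d_i(c_i-y_i)/T_{ii}>0$. Then $\sigma_i=0$ and
\[
y_{i+1}=c_i+\frac{\eta}{T_{ii}}\,(c_i-y_i)\,.
\]
\end{itemize}
Each of the two half-lines $\{y_i>c_i\}$ and $\{y_i<c_i\}$ is thus mapped onto $\{y_{i+1}>c_i\}$.

We choose the $c_i$ backwards, starting from the single value $y_{m+1}=0$. Given finitely many values of $y_{i+1}$, take $c_i$ smaller than all of them. Each one then has a preimage $y_i$ on either side of $c_i$. On reaching $y_2$ we have, for every $I\subset S$, a value of $s$ for which \eqref{eq:signs} is solvable.

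\medskip

\emph{Step 4. Conclusion.} Keep $r$ and these finitely many values of $s$ fixed. The equalities in \eqref{eq:signs} determine $\mu$ through a principal submatrix of $T$, which is invertible, and the inequalities are strict. Hence \eqref{eq:signs} remains solvable, for every $I$, for all matrices close enough to $T$. By Step 2, for large $\Lambda$ there is a $g$ for which all the subsets of $S$ are attained.

Proposition \ref{prop:transfer} now gives the $2^{k-2}$ jump sets containing $1$. The empty set is one more, by Remark \ref{rem:basic}.
\end{proof}

\begin{remark}
In the Euclidean case with a fixed number $m\geq2$ of channels, Theorem \ref{thm:two} places the exponential growth rate of the largest value of $N(f)$ between $\sqrt2$ and $2$. We have not determined this rate. Theorem \ref{thm:many} does not settle the question, since its proof uses $k-1$ linearly independent directions.
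\end{remark}

\end{document}
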